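\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bs}{\boldsymbol}
\newcommand{\lo}{\underline{x}}
\newcommand{\hi}{\overline{x}}

\begin{document}

\title{Two-Hop Schedulability of Token-Bucket Flows\\ Is Undecidable for Divisible Tasks and\\ EXPTIME-Hard for Unit-Sized Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For one constant-capacity server, a short test decides exactly whether token-bucket flows can all be guaranteed their delay bounds, and Xu and Andersland have extended this test to arbitrary worst-case services. In this paper, we ask whether networks of such servers also have an exact test. We call a network schedulable if some causal, centralized scheduler meets every end-to-end delay bound for all conforming arrivals. First, we show that, for divisible tasks, schedulability is undecidable, in both slotted and continuous time. This holds on one fixed feed-forward network in which no route has more than two servers, no delay bound exceeds two time units, and only the burst sizes vary. Second, we show that, for unit-sized tasks in slotted time, two-hop schedulability is EXPTIME-complete when the network is part of the input and numbers are written in unary. Since one-hop schedulability can be tested in polynomial time, the hop count in both results is the least possible. The networks that we construct are fully booked, in that the flows' rates at each server add up to its capacity.
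\end{abstract}

\section{Introduction}\label{S:intro}

Flows that are constrained by token buckets, follow fixed routes through constant-capacity servers, and are promised end-to-end delay bounds are the standard model of deterministic quality of service \cite{Cruz,LBT}. Before admitting a set of such flows, one would like to know whether it is schedulable, that is, whether any scheduler can keep all the promises.

For one server the answer has been known since the 1990s. It suffices to compare, over every interval, the work that may arrive and fall due with the capacity available \cite{LWF,GGP,SCED}. Xu and Andersland \cite{XA,XA2} showed that this comparison, expressed through spectra, is exact for arbitrary worst-case services, and that the schedules that preserve it form a polytope with an explicit description.

For networks, the usual practice is to fix a policy, or to divide each guarantee among the servers on its route, and then to compose per-server guarantees \cite{PG,GGPS,Qiu,XA}. The resulting tests are sufficient, but a rejected set of flows may still be schedulable in some other way. This leaves two questions. Is there an exact test for networks? If not, how many hops does it take to lose it?

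\subsection{Two Hops Are Enough}

We show that there is no exact test, and that two hops are enough. When tasks are divisible, as in the fluid models of network calculus, schedulability is undecidable on one fixed network with two layers of servers (Theorem~\ref{T:main}). The schedulable inputs cannot even be enumerated. So every sound admission algorithm, whatever schedulers it considers and however long it runs, fails to admit some schedulable set of flows.

Divisibility is not the only source of the difficulty. When tasks are of unit size, the problem is a finite game, but it is EXPTIME-complete for two layers and unary numbers (Theorem~\ref{T:unit}). It therefore has no polynomial-time test, unconditionally.

\subsection{Three Steps}

Our starting point is a remark in the concluding section of \cite{XA}. If a schedule must suit two bottlenecks, then checking each separately is not enough, because their feasible polytopes may fail to meet. The remark concerns one server with no internal buffer, but a similar conflict arises in a buffered network. A first server that has received a burst must hold back \emph{at least} a certain amount of other traffic. A second server that may yet receive a burst can tolerate \emph{at most} a certain amount of held-back traffic. We arrange for these bounds to match, so that the held-back amounts obey conservation laws. Moreover, the amount held back from a flow can grow only as fast as that flow's tasks arrive, so slow flows act as memory.

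The proof has three steps. We first show that a simple game with monotone linear constraints is hard. We then encode this game in the circulations of a directed graph. Finally, we build a network in which every successful scheduler maintains such a circulation, and so plays the game. Token buckets have no common clock and may release any part of a burst at any time. Much of the work lies in showing that a winning player can cope with all such arrivals.

Section~\ref{S:model} gives the model and the main theorems. Sections~\ref{S:games}, \ref{S:circ}, and \ref{S:net} carry out the three steps in slotted time, and Section~\ref{S:cont} treats continuous time. Section~\ref{S:related} discusses earlier work, and Section~\ref{S:remarks} concludes.

\section{The Network Model}\label{S:model}

A network consists of finitely many servers, each with a constant capacity, and finitely many flows. Each flow has a route, which is a sequence of distinct servers, and a \emph{\textbf{contract}}, $(\sigma,\rho,D)$, consisting of a burst size, a rate, and a delay bound. Buffers are unlimited, and each flow's tasks are served in order.

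\subsection{Slotted Time}

Slots are numbered $0,1,2,\ldots$. For a generic flow, $q_j$ counts the tasks that arrive before slot $j$, with $q_j=0$ for $j\le0$. The flow \emph{\textbf{conforms}} if
\begin{equation}\label{E:conform}
q_j-q_i\le\sigma+\rho(j-i)\quad\forall\,0\le i<j.
\end{equation}
At each server on its route, the flow has a non-decreasing departure vector that starts from $0$ and counts the tasks served before each slot. This vector is bounded by $\bs q$ at the first server, and by the preceding departure vector at each later one. So, as in \cite{XA}, a task may pass several servers in one slot. The total served by a server in a slot may not exceed its capacity. The contract is \emph{\textbf{met}} if the departure vector at the last server satisfies
\begin{equation}\label{E:met}
d_j\ge q_{j-D}\quad\forall\,j.
\end{equation}
Tasks are \emph{\textbf{divisible}} if the counts may be real, and \emph{\textbf{unit-sized}} if the counts and all parameters are integers.

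\begin{definition}\label{D:sched}
\emph{A scheduler is \textbf{causal} if all departures up to index $j$ are determined by all flows' arrivals up to index $j$. A network is \textbf{schedulable} if some causal scheduler meets all contracts whenever all flows conform.}
\end{definition}

The scheduler thus sees the whole network, and no limit is placed on its memory or computation.

\subsubsection*{\textup{[}Service Curves\textup{]}} Let $v_j=\sigma+\rho(j-D)$ for $j>D$, and $v_j=0$ otherwise. Guaranteeing the service curve $\bs v$ to arbitrary arrivals is the same as passing them through a token-bucket shaper and guaranteeing delay $D$ to its output \cite{LBT}. The shaper is causal and leaves conforming arrivals unchanged. So our results apply equally to end-to-end service curves, and hence to the dual-curve services of \cite{XA}, which include them.

If every route has one server, the network is schedulable if and only if, at each server of capacity $c$, the flows' $v_j$ add up to at most $cj$ for all $j$ \cite{SCED,XA}. It suffices to check the sum of the rates and the points $j=D+1$, which takes polynomial time.

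\subsection{Continuous Time}

In continuous time, tasks are divisible and $q(t)$ counts the arrivals in $[0,t)$. Conditions (\ref{E:conform}) and (\ref{E:met}), and Definition~\ref{D:sched}, are read with real indices. At each server, the sum of the departure functions may grow at a rate no greater than the capacity. In particular, departure functions are continuous.

\subsection{The Main Theorems}

We call a network \emph{\textbf{two-layer}} if its servers can be divided into two layers such that every route is either a single server, or a first-layer server followed by a second-layer server. Such a network is feed-forward.

\begin{theorem}\label{T:main}
\emph{There is a two-layer network, with fixed positive integer capacities and rates, and fixed delay bounds in $\{0,1,2\}$, with the following property. For divisible tasks in slotted time, the set of rational burst-size vectors that make the network schedulable is not recursively enumerable, and hence is undecidable. The same holds in continuous time, with delay bounds in $\{1,2\}$.}
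\end{theorem}

\begin{theorem}\label{T:unit}
\emph{For unit-sized tasks in slotted time, deciding whether a given network is schedulable is EXPTIME-hard, even if the network is two-layer, all delay bounds lie in $\{0,1,2\}$, and all numbers are written in unary. For arbitrary networks with delay bounds written in unary, the problem is in EXPTIME.}
\end{theorem}

\section{Monotone Games}\label{S:games}

In this section, we introduce the game that our networks will simulate, and show that it is hard in both its real and its Boolean versions.

\begin{definition}
\emph{A \textbf{monotone game} has letters $a=1,\ldots,h$, each with non-negative integer matrices $F_a,G_a$ and a rational vector $r_a$. Its state, $y\in[0,1]^n$, starts at the all-one vector, $\bs1$. In each round, an opponent names a letter $a$, and the player must move to a state $y'$ with
\begin{equation}\label{E:move}
F_ay'\le G_ay+r_a.
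\end{equation}
The player \textbf{wins} if it has a strategy that can always move. In the \textbf{Boolean} version, states lie in $\{0,1\}^n$ and each $r_a$ is integral.}
\end{definition}

Since $G_a\ge0$, a larger state allows every move that a smaller one does.

\begin{lemma}\label{L:real}
\emph{There is a monotone game with $n=12$, fixed except for $r_h$, such that the set of rational $r_h\in[0,1]^{12}$ for which the player wins is not recursively enumerable.}
\end{lemma}

The proof uses Post's correspondence problem. Encoding its words by matrices goes back to \cite{Paterson}, and testing equality by a squared difference is standard for probabilistic automata; see \cite{BC}.

\begin{IEEEproof}[Proof of Lemma~\ref{L:real}]
Apply the reduction in \cite[Sec.~8.5]{HU} to a universal Turing machine. It gives fixed pairs of words, $(X_a,Y_a)$ for $1\le a<h$, and, computably from the machine's input, an initial pair $(X_0,Y_0)$. The machine accepts if and only if there is a \emph{match}, that is,
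\[
X_0X_{a_1}\cdots X_{a_k}=Y_0Y_{a_1}\cdots Y_{a_k}
\]
for some $k\ge0$ and $1\le a_1,\ldots,a_k<h$.

Read words as numbers with non-zero digits in a fixed base, so that distinct words have distinct values. To a pair of words with values $\alpha$ and $\gamma$, assign
\[
\zeta=(\alpha^2,\alpha\gamma,\gamma^2,\alpha,\gamma,1).
\]
Appending $(X_a,Y_a)$ changes $\alpha$ and $\gamma$ by affine maps with non-negative integer coefficients. So it multiplies $\zeta$ by a fixed non-negative integer matrix, $M_a$. The two words differ if and only if $(\alpha-\gamma)^2\ge1$, that is,
\begin{equation}\label{E:differ}
\zeta_1-2\zeta_2+\zeta_3-\zeta_6\ge0.
\end{equation}

Let $Q$ be the largest row sum of any $M_a$, and write $y=(y^+,y^-)$ with $y^\pm\in[0,1]^6$. For $a<h$, let (\ref{E:move}) consist of
\begin{align}
Q\,y'^{\pm}&\le M_ay^\pm+\tfrac12(Q\bs1-M_a\bs1),\label{E:step}\\
0&\le y^+_1+2y^-_2+y^+_3+y^-_6-\tfrac52.\label{E:test}
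\end{align}
For $a=h$, let it be $y'\le r_h$, where
\[
r_h=\tfrac12(\bs1+\epsilon\zeta^0,\ \bs1-\epsilon\zeta^0),
\]
$\zeta^0$ is the vector of $(X_0,Y_0)$, and $1/\epsilon$ is its largest entry.

Equality in (\ref{E:step}) gives $y'^\pm-\frac12\bs1=Q^{-1}M_a(y^\pm-\frac12\bs1)$, which is a state. So whenever a move exists, there is a largest one, and the player does best to take it. Until $h$ is first named, all coordinates remain at least $\frac12$, and (\ref{E:test}) holds. After $h,a_1,\ldots,a_k$, with all $a_i<h$, the state is
\[
y^\pm=\tfrac12(\bs1\pm\epsilon Q^{-k}\zeta),\quad \zeta=M_{a_k}\cdots M_{a_1}\zeta^0,
\]
and (\ref{E:test}) is equivalent to (\ref{E:differ}). So the player wins if and only if the machine does not accept.
\end{IEEEproof}

\begin{lemma}\label{L:bool}
\emph{Deciding whether the player wins a Boolean monotone game, written in unary, is EXPTIME-hard.}
\end{lemma}

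\begin{IEEEproof}
Every language in EXPTIME is accepted by an alternating Turing machine that uses polynomial space \cite{CKS}. We may assume that all computations halt and that every non-halting configuration has two successors. Given an input, represent a configuration, together with scratch bits, by a bit string $S$ of polynomial length.

For $a=1,2$, construct a polynomial-size formula $\Phi_a(S,S')$ in conjunctive normal form, with the scratch bits of $S'$ as auxiliary variables, that allows exactly the following transitions. An existential configuration goes to either successor, a universal one to its $a$th successor, and an accepting one to itself. A rejecting one has no transition. Let $\Phi_3$ say that $S'$ holds the initial configuration. The machine accepts if and only if, starting from that configuration, the player can satisfy the named formula in every round.

Give the game one coordinate for each literal $l$ over the bits of $S$. For every letter, include the rows
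\[
y'_l+y'_{\neg l}\le1\quad\text{and}\quad0\le y_l+y_{\neg l}-1.
\]
In an infinite play, they force each state after the starting one to encode a bit string. For each clause of $\Phi_a$, with literal sets $C$ over $S$ and $C'$ over $S'$, include for letter $a$ the row
\[
\sum_{l\in C'}y'_{\neg l}\le\sum_{l\in C}y_l+|C'|-1.
\]
For encoded strings, this row holds exactly when the clause does. So if the player wins, the plays that begin with letter $3$ show that the machine accepts. Conversely, if the machine accepts, the player wins by treating the starting state, $\bs1$, as the smaller state that encodes the initial configuration.
\end{IEEEproof}

\section{Circulations}\label{S:circ}

In this section, we encode a monotone game in a directed graph. An arc has only two ends, so its value enters only two conservation laws, whereas a variable in (\ref{E:move}) may occur many times. We first remove this obstacle by making copies of each variable in one round and using them in the next. We then build one graph that can be switched among the resulting constraints.

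\subsection{The Chase}

Let $N\ge1$ bound the column sums of all $F_a$ and $G_a$. Introduce $m=2nN$ \emph{\textbf{registers}}, $A_{jk}$ and $B_{jk}$ for $j\le n$ and $k\le N$, and collect their values in a vector $w\in[0,3]^m$. Define polytopes $P_0,\ldots,P_h\subseteq[0,3]^m$ as follows. The polytope $P_0$ is given, for each $j$, by
\begin{equation}\label{E:P0}
B_{jN}\le\cdots\le B_{j1}\le A_{j1}-2\le\cdots\le A_{jN}-2.
\end{equation}
For $a\ge1$, write each row of (\ref{E:move}) with unit coefficients by repeating variables. Over the whole system, replace each occurrence of $y'_j$ by a different $A_{jk}$, and each occurrence of $y_j$ by a different $B_{jk}-2$. This gives $P_a$. Thus
\[
P_v=\{w\in[0,3]^m\mid E_vw\le e_v\},\quad 0\le v\le h,
\]
where each column of $E_v$ has at most one $+1$, at most one $-1$, and no other non-zero entry.

In the \emph{\textbf{chase}}, an opponent makes requests $v\in\{0,\ldots,h\}$ in any order. The chaser must answer each with a point $w\in P_v$, and no register may increase by more than $2$ from one answer to the next. The chaser wins if it can always answer. In the Boolean version, answers must be integral.

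\begin{lemma}\label{L:chase}
\emph{In both versions, the chaser wins if and only if the player wins.}
\end{lemma}

\begin{IEEEproof}
Suppose that the player wins. The chaser keeps the player's state, $y$. It answers request $0$ with $A_{jk}=y_j+2$ and $B_{jk}=y_j$. On request $a\ge1$, it obtains the player's move $y'$, answers with $A_{jk}=y'_j$ and $B_{jk}=y_j+2$, and replaces $y$ by $y'$. From request $0$ to a letter, the $B$'s increase by $2$ and the $A$'s decrease. From a letter to $0$, the reverse happens. In the other cases, no register changes by more than $1$.

Suppose that the chaser wins. Given letters $a_1,a_2,\ldots$, make the requests $0,a_1,0,a_2,0,\ldots$. From the successive answers to $0$, define $y^{(0)},y^{(1)},\ldots$ by $y_j=A_{j1}-2$. By (\ref{E:P0}), these are states. By (\ref{E:P0}) and the limit on increases, the answer to $a_i$ satisfies
\[
B_{jk}-2\le y^{(i-1)}_j\quad\text{and}\quad A_{jk}\ge y^{(i)}_j.
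\]
Since it lies in $P_{a_i}$, the move from $y^{(i-1)}$ to $y^{(i)}$ satisfies (\ref{E:move}). As $y^{(0)}\le\bs1$, and $y^{(i)}$ depends only on $a_1,\ldots,a_i$, the player wins.
\end{IEEEproof}

\subsection{The Core}

We next build a graph, the \emph{\textbf{core}}, in which the $P_v$'s differ only in bounds at the nodes. For each register $i$, there is a \emph{\textbf{slow arc}}, $(\mathrm{tail}_i,\mathrm{head}_i)$, of capacity $3$. For each row $\ell$ of each $E_v$, there is an arc $(\mathrm{in}_\ell,\mathrm{out}_\ell)$ of capacity $3m$. All these nodes are distinct. If register $i$ has entry $+1$ in row $\ell$, add the arc $(\mathrm{head}_i,\mathrm{in}_\ell)$, and if it has entry $-1$, add $(\mathrm{out}_\ell,\mathrm{tail}_i)$. These arcs have capacity $3$.

Arc values, $\varphi$, always lie between $0$ and the arcs' capacities. Let $\partial\varphi(z)$ be the net inflow at node $z$ over core arcs. For each $v$, define node bounds $\beta_v$ by:
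\begin{itemize}
\item $\beta_v(\mathrm{tail}_i)=0$;
\item $\beta_v(\mathrm{head}_i)=0$ if column $i$ of $E_v$ has a $+1$, and $\beta_v(\mathrm{head}_i)=3$ otherwise;
\item $\beta_v(\mathrm{in}_\ell)=0$ and $\beta_v(\mathrm{out}_\ell)=(e_v)_\ell$ if $\ell$ is a row of $E_v$; and
\item $\beta_v(\mathrm{in}_\ell)=-3m$ and $\beta_v(\mathrm{out}_\ell)=3m$ for all other rows.
\end{itemize}

\begin{lemma}\label{L:core}
\emph{A vector $w$ lies in $P_v$ if and only if it is the restriction to the slow arcs of some $\varphi$ with $\partial\varphi\le\beta_v$.}
\end{lemma}

\begin{IEEEproof}
Given $w\in P_v$, put $w_i$ on slow arc $i$ and on the arcs that join it to rows of $E_v$. On $(\mathrm{in}_\ell,\mathrm{out}_\ell)$, put the total entering $\mathrm{in}_\ell$ if $\ell$ is a row of $E_v$, and $3m$ otherwise. Put $0$ elsewhere. Then $\partial\varphi\le\beta_v$.

Conversely, let $\partial\varphi\le\beta_v$. If $\ell$ is not a row of $E_v$, nothing can enter $\mathrm{in}_\ell$. Now let $\ell$ be a row of $E_v$. If register $i$ has $+1$ in $\ell$, the bound at $\mathrm{head}_i$ gives $w_i\le\varphi(\mathrm{head}_i,\mathrm{in}_\ell)$. If it has $-1$, the bound at $\mathrm{tail}_i$ gives $\varphi(\mathrm{out}_\ell,\mathrm{tail}_i)\le w_i$. Adding the bounds at $\mathrm{in}_\ell$ and $\mathrm{out}_\ell$ then gives $(E_vw)_\ell\le(e_v)_\ell$.
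\end{IEEEproof}

\subsection{The Switch}

We now extend the core to a graph, $H$, in which each node $z$ has one fixed demand, $\eta_z$. A \emph{\textbf{circulation}} is an assignment of arc values whose net inflow at every node equals the demand. Requests will be made by setting the values of certain arcs.

Let $K_0$ be an integer that bounds every $|\beta_v(z)|$ and the total capacity of the core arcs at every node. For the game of Lemma~\ref{L:real}, choose one $K_0$ for all $r_h\in[0,1]^{12}$. Let $\nu$ be the number of core nodes, and let
\[
K=(h+2)K_0,\qquad\theta=16K\nu.
\]
Add nodes $\pi_0,\ldots,\pi_h$ and a hub, together with:
\begin{itemize}
\item a \emph{\textbf{gate}}, $(z,\pi_v)$, of capacity $K-\beta_v(z)$, for each core node $z$ and each $v$;
\item a \emph{\textbf{pilot arc}}, $(\pi_u,\pi_v)$, of capacity $\theta$, for all $u<v$; and
\item an arc of capacity $h\theta$ from the hub to each $\pi_v$.
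\end{itemize}
A core node $z$ has demand $\eta_z=K-\sum_v(K-\beta_v(z))$, and $\pi_v$ has demand $v\theta$. The hub's demand makes all demands sum to zero.

For $u<v$, write the value of pilot arc $(\pi_u,\pi_v)$ as $\theta s_{uv}$, and let $s_{vu}=1-s_{uv}$. The quantity
\[
\Delta_v:=\sum_{u\ne v}s_{vu}
\]
measures how far the pilots are from requesting $v$. Any one $\Delta_v$ can be made zero using pilot values in $\{0,\theta\}$, and $\Delta_0=0$ when all pilot values are zero. For $u\neq v$, $\Delta_u+\Delta_v\ge1$.

The next lemma says that an exact request must be answered exactly, while an inexact one leaves room for error.

\begin{lemma}\label{L:switch}
\emph{(a) In any circulation with $\Delta_v=0$, the slow arcs' values lie in $P_v$.}

\emph{(b) Let pilot values and $w\in[0,3]^m$ be given. Suppose that, if some $\Delta_v<\frac18$, there is $\bar w\in P_v$ with
\begin{equation}\label{E:near}
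\|w-\bar w\|_\infty\le24\Delta_v.
\end{equation}
Then some circulation has these pilot values and has $w$ on its slow arcs. It can be chosen integral if the $r_a$'s, the pilot values, $w$, and $\bar w$ are integral.}
\end{lemma}

\begin{IEEEproof}
The demand at $\pi_v$ says that its gates and its hub arc carry $\theta\Delta_v$ in total. For any $v$, the demand at a core node $z$ says that
\begin{equation}\label{E:gate}
\begin{split}
\varphi(z,\pi_v)={}&\partial\varphi(z)-\beta_v(z)\\
&+\sum_{u\ne v}\bigl(K-\beta_u(z)-\varphi(z,\pi_u)\bigr),
\end{split}
\end{equation}
where the sum is the unused capacity of the other gates at $z$. If $\Delta_v=0$, all gates into $\pi_v$ are empty, so $\partial\varphi\le\beta_v$. Lemma~\ref{L:core} then gives (a).

For (b), at most one $v$ has $\Delta_v<\frac18$. If there is one, take the core values that Lemma~\ref{L:core} constructs for $\bar w$, and otherwise take zero. Then reset the slow arcs to $w$.

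The gates at $z$ must carry $\partial\varphi(z)-\eta_z$ in total. This is non-negative because $-\eta_z\ge K-(h+1)K_0=K_0$, and it is within their total capacity because $\partial\varphi(z)\le K$. Fill them one at a time, leaving gate $v$, if $v$ exists, until last. By (\ref{E:gate}), that gate carries $(\partial\varphi(z)-\beta_v(z))^+$. Resetting a slow arc raises the net inflow at only one node, and by at most $24\Delta_v$. So the gates into $\pi_v$ carry at most $24m\Delta_v\le\theta\Delta_v$. The gates into any other $\pi_u$ carry at most $2K\nu=\theta/8\le\theta\Delta_u$.

The hub arcs can supply the differences, since each $\Delta_u\le h$. The hub's demand is then met because the demands sum to zero. Every step preserves integrality.
\end{IEEEproof}

Taking all $s_{uv}=\frac12$ in (b) shows that $H$ always has a circulation.

\section{Two-Layer Networks}\label{S:net}

In this section, we build a two-layer network from $H$ and show that it is schedulable in slotted time exactly when the player wins. Its layout follows the classical transformation of a capacitated flow problem into a transportation problem \cite{FF}, with a first-layer server for each arc and a second-layer server for each node.

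\subsection{Definition}

Let $\kappa_g$ be the capacity of arc $g$, and let $R$ be any integer with $R\ge\max_g\kappa_g$. There is a second-layer server $V_z$ for each node $z$. For each arc $g=(z,z')$ that is not a pilot, there are a first-layer server $U_g$ and two flows,
\[
g^+:U_g\to V_{z'},\qquad g^-:U_g\to V_z.
\]
For each pilot arc $g=(z,z')$, there are first-layer servers $U_g$ and $U'_g$, a second-layer server $V'_g$, and four flows,
\begin{align*}
g^+&:U'_g\to V_{z'},& g^-&:U_g\to V_z,\\
g^0&:U_g\to V'_g,& g^*&:U'_g\to V'_g.
\end{align*}

We call $g^*$ a \emph{\textbf{signal flow}} and give it the contract $(\theta,\theta,0)$. We call $g^+$, $g^-$, and $g^0$ \emph{\textbf{steady flows}}. A steady flow $f$ has the contract
\[
(0,\rho^f,D^f)=\begin{cases}
(0,2,2)&\text{if $f=g^+$ and $g$ is slow},\\
(0,\theta,1)&\text{if $f=g^0$},\\
(0,R,1)&\text{otherwise}.
\end{cases}
\]
Finally, each $U_g$ and each $V_z$ serves one \emph{\textbf{local flow}}, which uses no other server and has the contract $(\mu+1,1,1)$. At $U_g$, $\mu=\kappa_g$. At $V_z$,
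\begin{equation}\label{E:mu}
\mu=\sum_{f\text{ at }V_z}\rho^fD^f-\eta_z-\sum_{g\text{ leaving }z}\kappa_g.
\end{equation}
Here and below, $f$ ranges over steady flows. Every server's capacity is the sum of the rates of its flows.

A circulation $\varphi$ assigns to the steady flows the \emph{\textbf{nominal lags}}
\begin{equation}\label{E:nominal}
x^{g^+}=x^{g^0}=\varphi_g,\qquad x^{g^-}=\kappa_g-\varphi_g.
\end{equation}
They satisfy $0\le x^f\le\rho^fD^f$, and
\begin{equation}\label{E:sums}
\sum_{f\text{ at }U_g}x^f=\mu,\qquad\sum_{f\text{ at }V_z}(\rho^fD^f-x^f)=\mu,
\end{equation}
each with the $\mu$ of its own server. Since $H$ has a circulation, every $\mu$ is non-negative.

\begin{theorem}\label{T:equiv}
\emph{In slotted time, this network is schedulable for divisible tasks if and only if the player wins the monotone game. For a Boolean game, it is schedulable for unit-sized tasks if and only if the player wins the Boolean version.}
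\end{theorem}

We prove the two directions in turn.

\subsection{From Schedulers to Strategies}

Let a causal scheduler meet all contracts. For each pilot arc, let $p_0=0,p_1,p_2,\ldots$ be any values in $[0,\theta]$. Consider the following conforming arrivals:
\begin{itemize}
\item each steady flow has $q_k=\rho^fk$;
\item each signal flow has $q_k=\theta k+p_k$;
\item each first-layer local flow has $q_k=\mu+1+k$ for $k\ge1$; and
\item the second-layer local flows send nothing.
\end{itemize}
Let $x^f_k\ge0$ be the backlog of steady flow $f$ at its first server before slot $k$. Then
\begin{equation}\label{E:speed}
x^f_{k+1}\le x^f_k+\rho^f.
\end{equation}

\begin{lemma}\label{L:forced}
\emph{For every $k\ge2$, the values $\varphi_g=x^{g^+}_k$ form a circulation whose pilot values are the $p_k$'s.}
\end{lemma}

\begin{IEEEproof}
Before slot $k$, $U_g$ must have served $q_{k-1}=\kappa_g+k$ local tasks. Comparing this with its capacity gives
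\begin{equation}\label{E:cover}
\sum_{f\text{ at }U_g}x^f_k\ge\kappa_g.
\end{equation}

The local flow at $V_z$ could send $\mu+2$ tasks in slot $k$. By causality, this would not change any $x^f_k$. During slots $k$ and $k+1$, $V_z$ would then have to serve these tasks, and at least $x^f_k+2\rho^f-\rho^fD^f$ tasks of each of its steady flows. Its capacity over the two slots is $2+2\sum_f\rho^f$. So, by (\ref{E:mu}),
\begin{equation}\label{E:pack}
\sum_{f\text{ at }V_z}x^f_k\le\eta_z+\sum_{g\text{ leaving }z}\kappa_g.
\end{equation}

Let $g$ be a pilot arc. Before slot $k$, $U'_g$ must have served $\theta k+p_k$ signal tasks, so $x^{g^+}_k\ge p_k$. If $p_{k+1}$ were $\theta$, then in slot $k$, $V'_g$ would have to serve $2\theta-p_k$ signal tasks and at least $x^{g^0}_k$ steady ones. Its capacity is $2\theta$, so, again by causality, $x^{g^0}_k\le p_k$. With (\ref{E:cover}), this gives
\begin{equation}\label{E:pilot}
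x^{g^+}_k\ge p_k\ge x^{g^0}_k\ge\kappa_g-x^{g^-}_k.
\end{equation}

By (\ref{E:cover}) and (\ref{E:pilot}), $x^{g^+}_k+x^{g^-}_k\ge\kappa_g$ for every arc. But the demands sum to zero, so adding (\ref{E:pack}) over all nodes gives
\[
\sum_g\bigl(x^{g^+}_k+x^{g^-}_k\bigr)\le\sum_g\kappa_g.
\]
Hence (\ref{E:cover})--(\ref{E:pilot}) all hold with equality. In particular, $x^{g^-}_k=\kappa_g-\varphi_g$, so $0\le\varphi_g\le\kappa_g$, and (\ref{E:pack}) says that the net inflow at $z$ is $\eta_z$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{T:equiv}, necessity]
Given requests $v_2,v_3,\ldots$, choose the $p_k$'s in $\{0,\theta\}$ so that $\Delta_{v_k}=0$ at index $k$, with $p_1=0$. Answer $v_k$ with the slow arcs' values in Lemma~\ref{L:forced}. This answer lies in $P_{v_k}$ by Lemma~\ref{L:switch}(a). It depends only on $v_2,\ldots,v_k$, and it is integral if tasks are unit-sized. By (\ref{E:speed}), no register increases by more than $2$. So the chaser wins, and Lemma~\ref{L:chase} applies.
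\end{IEEEproof}

\subsection{From Strategies to Schedulers}

We must now handle all conforming arrivals. A \emph{\textbf{lag profile}} for steady flow $f$ is a sequence $x^f_k\in[0,\rho^fD^f]$ that satisfies (\ref{E:speed}), where $x^f_k$ is determined by the arrivals up to index $k$.

To serve $f$ with this profile, pad its arrivals with dummy tasks to exactly $\rho^f$ per slot, and let the first $(\rho^fk-x^f_k)^+$ padded tasks leave the server before slot $k$. In slot $k$, this takes at most $\rho^f-(x^f_{k+1}-x^f_k)$ of the capacity. If the profile at the first server never exceeds that at the second, the two departure vectors are consistent and $f$'s contract is met.

The next lemma shows how the room between two profiles can be lent to a local flow.

\begin{lemma}\label{L:lend}
\emph{Let $\lo^f\le\hi^f$ be lag profiles for the steady flows at a server of capacity $1+\sum_f\rho^f$. Suppose that $\sum_f\lo^f_k$ and $\sum_f\hi^f_k$ are constant in $k$ and differ by $\mu$. Then the server can causally meet a contract $(\mu+1,1,1)$ while serving each $f$ with a lag profile between $\lo^f$ and $\hi^f$. If all data are integral, so is the schedule.}
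\end{lemma}

\begin{IEEEproof}
We construct profiles $\xi^f$, starting from $\xi^f_0=\lo^f_0$. Let $L_k=\sum_f(\xi^f_k-\lo^f_k)$ be the amount on loan, and let $b_k$ be the local backlog before slot $k$. The largest permissible value of $\xi^f_{k+1}$ is
\[
\hat\xi^f=\min\{\hi^f_{k+1},\ \xi^f_k+\rho^f\}\ge\lo^f_{k+1}.
\]
Let $\hat L=\sum_f(\hat\xi^f-\lo^f_{k+1})$. By (\ref{E:speed}), $\hi^f_{k+1}-\hat\xi^f\le\hi^f_k-\xi^f_k$, and summing gives $\hat L\ge L_k$.

If $a$ local tasks arrive in slot $k$, serve
\[
d=\min\{b_k+a,\ 1+\hat L-L_k\}
\]
local tasks. Choose each $\xi^f_{k+1}$ between $\lo^f_{k+1}$ and $\hat\xi^f$ so that $L_{k+1}=(L_k+d-1)^+$, which is at most $\hat L$. The capacity used is at most
\[
\sum_f\rho^f-(L_{k+1}-L_k)+d\le1+\sum_f\rho^f.
\]

Since $d\ge1$ unless the local buffer is emptied,
\[
b_{k+1}+L_{k+1}=(b_k+L_k+a-1)^+.
\]
So $b_k+L_k$ is the backlog of a unit-rate queue fed by the local flow, and is at most $\mu+1$.

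We must show that the tasks counted by $b_{k+1}$ are served in slot $k+1$. This is clear if $b_{k+1}=0$ or $b_{k+2}=0$. Otherwise, every lag takes its largest permissible value in both slots $k$ and $k+1$. Then
\[
\xi^f_{k+2}\ge\min\{\hi^f_{k+2},\ \hi^f_{k+1}+\rho^f,\ 2\rho^f\}=\hi^f_{k+2},
\]
because $D^f\le2$. So $L_{k+2}=\mu$, and the local service in slot $k+1$ is $1+\mu-L_{k+1}\ge b_{k+1}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{T:equiv}, sufficiency]
By Lemma~\ref{L:chase}, the chaser wins. Serve every signal task, at both its servers, in the slot in which it arrives. For each signal flow, let $p_0=0$ and
\begin{equation}\label{E:level}
p_{k+1}=(p_k+q_{k+1}-q_k-\theta)^+.
\end{equation}
Conformance gives $p_k\le\theta$, so these numbers can be used as pilot values.

At each index $k$, if some $\Delta_v<\frac18$, pass request $v$ to the chaser and let $w$ be its answer. This happens at $k=0$, with $v=0$. Otherwise, leave $w$ unchanged. Lemma~\ref{L:switch}(b) extends the pilot values and $w$ to a circulation. Let $x^f_k$ be its nominal lags. These are lag profiles, because slow arcs increase by at most $2$, and every other steady flow has $D^f=1$.

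At $U'_g$ and $V'_g$, serve the one steady flow with its nominal lag, $p_k$. By (\ref{E:level}), this leaves enough capacity for the signal flow. At $U_g$, apply Lemma~\ref{L:lend} with $\lo^f=0$ and $\hi^f=x^f$. At $V_z$, apply it with $\lo^f=x^f$ and $\hi^f=\rho^fD^f$. Its hypotheses hold by (\ref{E:sums}). Each steady flow's lag is then at most nominal at its first server, and at least nominal at its second. So all contracts are met. For a Boolean game and unit-sized tasks, all quantities can be taken integral.
\end{IEEEproof}

\subsection{Undecidability and Hardness}

\begin{IEEEproof}[Proof of Theorem~\ref{T:main} in slotted time]
Use the game of Lemma~\ref{L:real}. The graph $H$, and the numbers $K$ and $\theta$, are fixed. Only gate capacities and demands depend on $r_h$, and they do so affinely. So one $R$ serves for all $r_h\in[0,1]^{12}$. In the network, $r_h$ then affects only the local flows' burst sizes, which are rational and computable from it. The claim follows from Lemma~\ref{L:real} and Theorem~\ref{T:equiv}.
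\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{T:unit}]
For a Boolean game written in unary, the least permissible $N$, $K_0$, and $R$ give a network whose size and numbers are polynomially bounded. So hardness follows from Lemma~\ref{L:bool} and Theorem~\ref{T:equiv}.

For membership, record for each flow its token-bucket level, its arrivals in the last $D$ slots, and its backlog at each server. Until a contract is violated, each of these numbers is at most $\sigma+\rho(D+1)$. The record determines the conforming arrivals, the possible schedules, and the tasks that are due. With $D$ in unary, it has polynomially many bits. Schedulability is thus a safety game on a graph of exponential size, which is solved in exponential time by repeatedly deleting losing states.
\end{IEEEproof}

\section{Continuous Time}\label{S:cont}

In this section, we complete the proof of Theorem~\ref{T:main}. We keep the network built for the game of Lemma~\ref{L:real}, and the steady flows' contracts. Signal flows now have the contract $(2\theta,\theta,1)$, and local flows, $(\mu+2,1,2)$.

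The new difficulty is that bursts can come at any instant, so the scheduler must maintain a circulation at all times and change it at bounded speed. We first show that a winning chaser can do so, and then give the counterpart of Lemma~\ref{L:lend}.

\subsection{Following the Pilots}

\begin{lemma}\label{L:follow}
\emph{There is a constant $\Lambda$, independent of $r_h$ and $R$, with the following property. Suppose that the chaser wins, and that the pilot values are $\theta$-Lipschitz functions of time that start from $0$. Then one can causally choose a circulation $\varphi(t)$ with these pilot values that is $\Lambda$-Lipschitz on every arc, and increases at rate at most $2$ on the slow arcs.}
\end{lemma}

\begin{IEEEproof}
Each $s_{uv}$ is $1$-Lipschitz, so for $u\ne v$,
\begin{equation}\label{E:apart}
\Delta_u(t')+\Delta_v(t)\ge1-|t-t'|.
\end{equation}
Divide time into visits. The first begins at time $0$, with request $0$. A new one begins, with request $v$, as soon as $\Delta_v\le\frac18$ for some $v$ other than the current request. By (\ref{E:apart}), visits begin at least $\frac34$ apart. Pass their requests to the chaser. During a visit with request $v$, let $\bar w(t)$ be the chaser's answer, and let $\delta(t)=\Delta_v(t)$. For each register $i$, define
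\begin{align*}
c_i(t)&=\min\{3,\ \bar w_i(t)+24\delta(t)\},\\
w_i(t)&=\min_{0\le t'\le t}\bigl(c_i(t')+2(t-t')\bigr).
\end{align*}
When one visit gives way to the next, $\delta$ jumps from at least $\frac78$ to exactly $\frac18$, so $c_i$ equals $3$ on both sides. Hence $c_i$ is $24h$-Lipschitz. It follows that $w_i$ is $24h$-Lipschitz, lies in $[0,3]$, and increases at rate at most $2$.

We claim that $|w_i(t)-\bar w_i(t)|\le24\delta(t)$. The upper bound on $w_i(t)$ holds because $w_i\le c_i$. For the lower bound, we show that each term in the minimum is at least $\bar w_i(t)-2\delta(t)$. This is clear if $c_i(t')=3$. Otherwise, $\delta(t')<\frac18$ and $c_i(t')=\bar w_i(t')+24\delta(t')$, and there are three cases:
\begin{itemize}
\item[C1] if $t'$ is in the same visit as $t$, then $c_i(t')\ge\bar w_i(t)$;
\item[C2] if $t'$ is in the preceding visit, then $t-t'\ge1-\delta(t')-\delta(t)$ by (\ref{E:apart}), so the term is at least $\bar w_i(t')+2-2\delta(t)\ge\bar w_i(t)-2\delta(t)$; and
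\item[C3] if $t'$ is earlier, then the next visit begins at least $\frac34$ after $t'$, by (\ref{E:apart}), and lasts at least $\frac34$, so $2(t-t')\ge3$.
\end{itemize}
If $\Delta_v(t)<\frac18$, then $v$ is the current request. So, by Lemma~\ref{L:switch}(b), the pilot values and $w(t)$ extend to a circulation at every time.

It remains to choose the extension. The pairs $(r_h,\varphi)$ in which $r_h\in[0,1]^{12}$ and $\varphi$ is a circulation for $r_h$ form one fixed polytope. Project it onto $r_h$, the pilot arcs, and the slow arcs. Triangulate the image, choose a preimage of each vertex, and interpolate affinely on each simplex. By convexity, this gives a right inverse of the projection, and it is Lipschitz. Applying it to $r_h$, the pilot values, and $w(t)$ gives $\varphi(t)$.
\end{IEEEproof}

\subsection{Lending}

A lag profile is now a causal function $x^f(t)\in[0,\rho^fD^f]$ such that $\rho^ft-x^f(t)$ is non-decreasing. To serve $f$ with it, use the departure function $q(t-x^f(t)/\rho^f)$. Since $q$ is $\rho^f$-Lipschitz, this grows no faster than $\rho^ft-x^f(t)$. It lies between $q(t-D^f)$ and $q(t)$, and it decreases as the lag increases.

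\begin{lemma}\label{L:lend+}
\emph{For divisible tasks, Lemma~\ref{L:lend} holds in continuous time with the contract $(\mu+2,1,2)$.}
\end{lemma}

\begin{IEEEproof}
Let $q$ be the local flow's arrival function. Let
\[
\hat d(t)=\inf_{0\le t'\le t}\bigl(q(t')+t-t'\bigr)
\]
be its output from a unit-rate queue, with $\hat d=0$ before time $0$. The amount that we may need to borrow is
\[
Z(t)=\sup_{t-2\le t'\le t}\bigl(q(t')-\hat d(t')-2\bigr)^+.
\]
Conformance gives $Z\le\mu$. We need three more properties:
\begin{itemize}
\item[Z1] $\hat d+Z\le q$;
\item[Z2] $\hat d+Z$ is non-decreasing; and
\item[Z3] $\hat d(t)+Z(t')\ge q(t-2)$ for all $t'\in[t-2,t]$.
\end{itemize}
The backlog $q-\hat d$ decreases at rate at most $1$, which gives Z1. For the same reason, $Z$ decreases at rate at most $1$. While $Z>0$, the queue is busy by Z1, so $\hat d$ grows at rate $1$. This gives Z2. Finally, $\hat d(t)\ge\min\{q(t-2),\hat d(t-2)+2\}$ and $Z(t')\ge(q(t-2)-\hat d(t-2)-2)^+$, which give Z3.

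If $\mu=0$, use $\hat d$ and the profiles $\lo^f$. Otherwise, for each level $u\in(0,\mu]$, let $\tau=\tau_u(t)$ be the supremum of the times $t'\in[0,t]$ with $Z(t')<u$, and let
\[
\xi^f_u(t)=\min\{\hi^f(t),\ \lo^f(\tau)+\rho^f(t-\tau)\}.
\]
Since $\tau_u$ is non-decreasing, $\xi^f_u$ is a lag profile between $\lo^f$ and $\hi^f$. Let $L_u=\sum_f(\xi^f_u-\lo^f)\in[0,\mu]$. If $Z(t)<u$, then $L_u(t)=0$. On an interval where $Z\ge u$, $\tau_u$ is constant, so each $\hi^f-\xi^f_u$ is non-increasing and $L_u$ is non-decreasing. If $Z\ge u$ throughout $[t-2,t]$, then $L_u(t)=\mu$, because $\hi^f\le2\rho^f$.

Let $\xi^f$ and $L$ be the averages of $\xi^f_u$ and $L_u$ over $u\in(0,\mu]$. The three facts about $L_u$ give
\begin{gather}
\inf_{[t-2,t]}Z\le L(t)\le Z(t),\label{E:L1}\\
L(t)-L(t')\le Z(t)-\inf_{[t,t']}Z\quad\forall\,t<t'.\label{E:L2}
\end{gather}
Serve each $f$ with profile $\xi^f$, and give the local flow the departure function $\hat d+L$. By (\ref{E:L2}) and Z2, this function is non-decreasing. By (\ref{E:L1}), Z1, and Z3, it lies between $q(t-2)$ and $q(t)$. The total service grows no faster than
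\[
\hat d+L+\sum_f(\rho^ft-\xi^f)=\hat d+\sum_f\rho^ft-\sum_f\lo^f,
\]
whose rate is at most $1+\sum_f\rho^f$.
\end{IEEEproof}

\subsection{Undecidability}

\begin{IEEEproof}[Proof of Theorem~\ref{T:main} in continuous time]
Fix $R\ge\Lambda$. By Lemma~\ref{L:real}, it suffices to show that the network is schedulable if and only if the player wins.

Suppose that it is schedulable. Given conforming slotted arrivals, spread each steady flow's slot-$k$ arrivals evenly over $[k,k+1)$, and release every other flow's at instant $k$. The resulting arrivals conform to the continuous-time contracts. Sample the departures at integer times. Since departures are continuous, a burst released at instant $k$ with delay bound $D$ has left by time $k+D$. So the samples form a causal slotted schedule that meets the contracts of Section~\ref{S:net}. By Theorem~\ref{T:equiv}, the player wins.

Suppose that the player wins. Give each signal flow, at both its servers, the departure function
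\[
d(t)=\inf_{0\le t'\le t}\bigl(q(t')+\gamma(t-t')\bigr),\quad\gamma(t)=\theta\min\{2t,1+t\}.
\]
This is the output of a greedy shaper, so it is non-decreasing, $d\le q$, and $d(t)-d(t')\le\gamma(t-t')$ for $t'\le t$ \cite{LBT}. For $t'<t-1$, conformance gives
\[
q(t-1)-q(t')\le2\theta+\theta(t-1-t')=\gamma(t-t').
\]
Hence $d(t)\ge q(t-1)$, and the contract is met. Let
\[
p(t)=\max_{0\le t'\le t}\bigl(d(t)-d(t')-\theta(t-t')\bigr).
\]
Then $p(0)=0$, $0\le p\le\theta$, $p$ is $\theta$-Lipschitz, and $d-p$ grows at rate at most $\theta$.

Apply Lemma~\ref{L:follow} to these pilot values. The nominal lags of $\varphi(t)$ are lag profiles, because slow arcs increase at rate at most $2$, pilot arcs change at rate at most $\theta$, and all arcs change at rate at most $R$. At $U'_g$ and $V'_g$, serve the one steady flow with its nominal lag, $p$. The total service there grows no faster than $\rho^ft+d-p$, which is within capacity. At $U_g$ and $V_z$, apply Lemma~\ref{L:lend+} to the same pairs of profiles as in slotted time. All contracts are then met.
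\end{IEEEproof}

\section{Relation to Earlier Work}\label{S:related}

Exact single-server conditions were given for delay bounds in \cite{LWF,GGP}, for service curves in \cite{SCED}, and for worst-case services in \cite{XA,XA2}. Network results have mostly concerned particular families of schedulers, such as generalized processor sharing \cite{PG}, or deadline scheduling with per-hop shaping \cite{GGPS}, whose parameters are optimized in \cite{Qiu}. By Theorem~\ref{T:main}, no family for which admission can be decided covers all schedulable fluid networks, even on two hops.

The closest hardness result that we know of in network calculus is \cite{BJT}, which shows that computing exact worst-case performance in feed-forward networks under arbitrary multiplexing is NP-hard, and gives an algorithm for it based on linear programming. There, the scheduler and the arrivals both work against the flow. Here they oppose each other, and no algorithm exists.

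Undecidability and exponential-time completeness are known in other scheduling models. The stability of a given priority policy in a multiclass queueing network is undecidable \cite{GK}. So is schedulability for certain task automata, where arrivals are generated by timed automata that can observe completions \cite{FKPY}. Optimal control of a class of closed queueing networks is EXPTIME-complete \cite{PT}. In our model, each source is an independent token bucket that receives no feedback, routes are fixed and acyclic, and the policy is unrestricted. Our chase is a bounded-step variant of convex body chasing \cite{FL}, although we use no result about that problem.

\section{Concluding Remarks}\label{S:remarks}

In this paper, we have shown that exact admission control for token-bucket flows, which is easy on one hop, is impossible on two hops for divisible tasks and provably intractable for unit-sized ones. In the terms of \cite{XA}, a network still has a schedulability condition, the weakest condition that can be sustained from slot to slot. But for divisible tasks it cannot in general be evaluated, even when all buffers are empty. In particular, for the network of Theorem~\ref{T:main}, no finite system of linear or polynomial inequalities with rational coefficients describes the schedulable burst sizes.

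These results concern exact tests, and they leave room for approximate ones. For instance, in continuous time, any schedulable two-hop network can be scheduled with doubled capacities by halving each delay bound and reshaping between hops, as in \cite{GGPS}. This is because the work that can fall due within time $t$ under the halved bounds is at most that which can fall due within $2t$ under the original ones.

Several cases remain outside our proofs. Our servers are fully booked, and we do not know whether undecidability persists when every server has spare long-run capacity. Our schedulers are centralized, and Lemma~\ref{L:forced} relies on their causality, so we make no claim about schedulers that see only one server or that foresee arrivals. Finally, our fixed network is large. Our theorems do not decide the case of just two servers in tandem, or the case, raised in \cite{XA}, of one server with two bottlenecks and no buffer between them.

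\begin{thebibliography}{99}

\bibitem{Cruz} R. L. Cruz, ``A calculus for network delay, Parts I and II,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, no.~1, 1991.

\bibitem{LBT} J.-Y. Le Boudec and P. Thiran, \emph{Network Calculus}. Springer, 2001.

\bibitem{LWF} J. Liebeherr, D. E. Wrege, and D. Ferrari, ``Exact admission control for networks with a bounded delay service,'' \emph{IEEE/ACM Trans. Netw.}, vol.~4, no.~6, 1996.

\bibitem{GGP} L. Georgiadis, R. Gu\'erin, and A. Parekh, ``Optimal multiplexing on a single link: Delay and buffer requirements,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, no.~5, 1997.

\bibitem{SCED} H. Sariowan, R. L. Cruz, and G. C. Polyzos, ``SCED: A generalized scheduling policy for guaranteeing quality-of-service,'' \emph{IEEE/ACM Trans. Netw.}, vol.~7, no.~5, 1999.

\bibitem{XA} Y. Xu and M. S. Andersland, ``Worst-case services and state-based scheduling,'' arXiv:2108.06062, 2021.

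\bibitem{XA2} Y. Xu and M. S. Andersland, ``Exploiting scheduling flexibility via state-based scheduling when guaranteeing worst-case services,'' arXiv:2604.13507, 2026.

\bibitem{PG} A. K. Parekh and R. G. Gallager, ``A generalized processor sharing approach to flow control in integrated services networks: The multiple node case,'' \emph{IEEE/ACM Trans. Netw.}, vol.~2, no.~2, 1994.

\bibitem{GGPS} L. Georgiadis, R. Gu\'erin, V. Peris, and K. N. Sivarajan, ``Efficient network QoS provisioning based on per node traffic shaping,'' \emph{IEEE/ACM Trans. Netw.}, vol.~4, no.~4, 1996.

\bibitem{Qiu} J. Qiu, J. Song, R. Gu\'erin, and H. Sariowan, ``On the benefits of traffic `reprofiling': The multiple hops case, Part I,'' \emph{IEEE/ACM Trans. Netw.}, vol.~32, 2024.

\bibitem{Paterson} M. S. Paterson, ``Unsolvability in $3\times3$ matrices,'' \emph{Stud. Appl. Math.}, vol.~49, 1970.

\bibitem{BC} V. D. Blondel and V. Canterini, ``Undecidable problems for probabilistic automata of fixed dimension,'' \emph{Theory Comput. Syst.}, vol.~36, 2003.

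\bibitem{HU} J. E. Hopcroft and J. D. Ullman, \emph{Introduction to Automata Theory, Languages, and Computation}. Addison-Wesley, 1979.

\bibitem{CKS} A. K. Chandra, D. C. Kozen, and L. J. Stockmeyer, ``Alternation,'' \emph{J. ACM}, vol.~28, no.~1, 1981.

\bibitem{FF} L. R. Ford and D. R. Fulkerson, \emph{Flows in Networks}. Princeton Univ. Press, 1962.

\bibitem{BJT} A. Bouillard, L. Jouhet, and \'E. Thierry, ``Tight performance bounds in the worst-case analysis of feed-forward networks,'' in \emph{Proc. IEEE INFOCOM}, 2010.

\bibitem{GK} D. Gamarnik and D. Katz, ``On deciding stability of multiclass queueing networks under buffer priority scheduling policies,'' \emph{Ann. Appl. Probab.}, vol.~19, no.~5, 2009.

\bibitem{FKPY} E. Fersman, P. Krcal, P. Pettersson, and W. Yi, ``Task automata: Schedulability, decidability and undecidability,'' \emph{Inf. Comput.}, vol.~205, no.~8, 2007.

\bibitem{PT} C. H. Papadimitriou and J. N. Tsitsiklis, ``The complexity of optimal queuing network control,'' \emph{Math. Oper. Res.}, vol.~24, no.~2, 1999.

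\bibitem{FL} J. Friedman and N. Linial, ``On convex body chasing,'' \emph{Discrete Comput. Geom.}, vol.~9, 1993.

\end{thebibliography}

\end{document}
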